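\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ae}{\mathcal{A}_{\eta}}
\newcommand{\zer}{\operatorname{zer}}

\title{A short proof of strong convergence for an inertial Tikhonov system\\
with a maximally comonotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Hu and Fang proved that the trajectories of an inertial Tikhonov
regularized system in a Hilbert space converge strongly to the minimum norm
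zero of a maximally comonotone operator. We give a short proof of their
theorem. It rests on one differential inequality for a sum of two squares,
formed from the rescaled velocity and the rescaled residual, and it does not
use the Tikhonov approximation curve. The proof needs no upper bound on the
damping constant, and it asks of the regularization parameter only that
$\epsilon\to0$ and $\dot\epsilon/\epsilon^{3/2}\to0$. For $\epsilon(t)=t^{-q}$,
the same inequality improves their convergence rates and extends them from
$0<q<1$ to $0<q<2$. An example shows that the theorem can fail at $q=2$.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a set-valued operator
$\A:\HH\to2^{\HH}$ with $\zer\A:=\A^{-1}(0)\neq\emptyset$, we are interested in
dynamical systems that select the solution $x^*$ of least norm of the inclusion
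\[
0\in\A(x).
\]

When $\A$ is the gradient of a convex function $f$, Attouch and Czarnecki
\cite{AC} obtained this selection by adding a slowly vanishing Tikhonov term
$\epsilon(t)x(t)$ to the heavy ball equation. Attouch and L\'aszl\'o \cite{AL}
tied the damping to the Tikhonov parameter through the system
\[
\ddot x(t)+\delta\sqrt{\epsilon(t)}\,\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0,
\]
for which Attouch et al.\ \cite{ABCR} established strong convergence of the
whole trajectory. For a maximally monotone operator, Cominetti et al.\
\cite{CPS} studied the strong convergence of the first order flow
\begin{equation}\label{first}
-\dot x(t)\in\A(x(t))+\epsilon(t)x(t),
\end{equation}
and Bo\c{t} and Nguyen \cite{BN} derived rates for its velocity and residual
when $\A$ is single-valued and continuous.

Tan, Hu and Fang \cite{THF} went beyond monotonicity. For a maximally
$\rho$-comonotone operator $\A$ with Yosida regularization $\Ae$, they
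introduced the system
\begin{equation}\label{DS}
\ddot x(t)+\delta\sqrt{\epsilon(t)}\,\dot x(t)
+\frac{1}{\gamma\sqrt{\epsilon(t)}}\frac{d}{dt}\big(\Ae x(t)+\epsilon(t)x(t)\big)
+\Ae x(t)+\epsilon(t)x(t)=0,
\end{equation}
where $\gamma,\delta>0$. Their main result \cite[Theorem 4.3]{THF} states that
$x(t)\to x^*$ strongly if $\eta>\max\{-2\rho,0\}$, the positive function
$\epsilon$ is nonincreasing, twice differentiable and tends to zero, and
\begin{equation}\label{old}
\begin{gathered}
\gamma<\delta<\gamma+\frac{\gamma}{\gamma^2/2+1},\qquad
\epsilon^{-1/2}\ddot\epsilon\le-\frac{\delta-\gamma}{4}\,\dot\epsilon,\\
\lim_{t\to+\infty}\epsilon^{-2-1/\gamma^2}(t)\dot\epsilon(t)=0,\qquad
\int^{+\infty}\sqrt{\epsilon(t)}\,dt=+\infty.
\end{gathered}
\end{equation}
Their proof, the only one we know of, compares $x(t)$ with the Tikhonov curve
$x_{\epsilon(t)}=(\Ae+\epsilon(t)Id)^{-1}(0)$. It requires the convergence and
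almost everywhere differentiability of this curve, and a bound on its
derivative. The cross terms of an energy centered at $x_{\epsilon(t)}$ are then
absorbed by Young inequalities with three adjustable parameters. Finally, two
exponentially weighted integrals are estimated by means of the condition on
$\ddot\epsilon$.

In this paper we avoid all of these steps by working with the rescaled residual
\[
r(t)=\frac{\Ae x(t)+\epsilon(t)x(t)}{\epsilon(t)}.
\]
Monotonicity of $\Ae$ reduces the theorem to $r(t)\to0$. After a change of
time, \eqref{DS} becomes a linear relation between $r$ and the velocity $v$,
with asymptotically constant coefficients. Completing one square then shows
that $\|v+r\|^2+a\|v\|^2\to0$ for a suitable constant $a>0$. In place of
\eqref{old}, the argument uses only
\begin{equation}\label{new}
\delta>\gamma-\frac1\gamma
\qquad\text{and}\qquad
\lim_{t\to+\infty}\epsilon^{-3/2}(t)\dot\epsilon(t)=0.
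\end{equation}

Several ingredients come from earlier work. For the flow \eqref{first}, where
the regularized residual is the negative of the velocity, Bo\c{t} and Nguyen
\cite[Lemma 2.2]{BN} differentiate its squared norm and apply monotonicity
along the trajectory; they also use time rescaling. Our energy is a second
order counterpart of that function. Li and Xiao \cite{LX} treat a different
inertial system, with regularization $c/t^2$, without the Tikhonov curve. They
first bound the trajectory by a quadratic energy centered at the minimum norm
solution, then estimate the velocity, and then return to the first energy. Here
one energy suffices, and no prior bound on the trajectory is needed. The weak
compactness argument in Theorem \ref{static} is the classical one for the
Tikhonov curve (see Browder \cite{Browder}), applied directly to the
trajectory.

Section \ref{S2} collects the standard facts about $\Ae$ that we use, and
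Section \ref{S3} checks that \eqref{DS} is well posed under our hypotheses. The
convergence proof is in Section \ref{S4}. Section \ref{S5} gives the rates for
$\epsilon(t)=t^{-q}$, and Section \ref{S6} contains the example with $q=2$.

\section{Preliminaries}\label{S2}

\begin{definition}[see \cite{BMW}]
Let $\rho\in\mathbb R$. An operator $\A:\HH\to2^{\HH}$ is
\emph{$\rho$-comonotone} if
\[
\langle x-y,u-w\rangle\ge\rho\|u-w\|^2
\qquad\text{whenever }u\in\A x,\ w\in\A y.
\]
It is \emph{maximally $\rho$-comonotone} if, in addition, its graph has no
proper $\rho$-comonotone extension. The case $\rho=0$ is (maximal)
monotonicity.
\end{definition}

For $\eta>0$, the Yosida regularization of $\A$ is
$\Ae=\eta^{-1}\big(Id-(Id+\eta\A)^{-1}\big)$. The next two statements are well
known (cf.\ \cite{BMW,THF}), and we prove them for completeness. We use Minty's
theorem \cite[Theorem 21.1]{BC}: if $M$ is maximally monotone and $\beta>0$,
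then $M+\beta Id$ is surjective.

\begin{proposition}\label{yosida}
Let $\A$ be maximally $\rho$-comonotone and let $\eta>\max\{-\rho,0\}$. Then
$\Ae$ is single-valued and defined on all of $\HH$, and
\begin{equation}\label{coco}
\langle\Ae x-\Ae y,x-y\rangle\ge(\rho+\eta)\|\Ae x-\Ae y\|^2
\qquad\forall x,y\in\HH.
\end{equation}
In particular, $\Ae$ is monotone and Lipschitz continuous. Moreover,
$\zer\Ae=\zer\A$, and this set is closed and convex.
\end{proposition}

\begin{proof}
Under the bijection $(x,u)\mapsto(u,x-\rho u)$, $\rho$-comonotone graphs
correspond exactly to monotone graphs. Hence $M=\A^{-1}-\rho Id$ is maximally
monotone. With $\beta=\rho+\eta>0$, we have
\[
u\in\Ae x\iff u\in\A(x-\eta u)\iff x-\beta u\in Mu.
\]
By Minty's theorem such a $u$ exists for every $x$. Monotonicity of $M$ gives
its uniqueness and \eqref{coco}, and taking $u=0$ gives $\zer\Ae=\zer\A$.
Finally,
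\[
\zer\Ae=\bigcap_{y\in\HH}\big\{z:\langle\Ae y,y-z\rangle\ge\beta\|\Ae y\|^2\big\},
\]
where one inclusion follows from \eqref{coco} and the other from the choice
$y=z$. Each set on the right is closed and convex.
\end{proof}

\begin{lemma}\label{curve}
In the setting of Proposition \ref{yosida}, let $x(\cdot)$ be a $\mathcal C^1$
curve in $\HH$. Then $\Ae x(\cdot)$ is locally Lipschitz, and
$\langle\frac{d}{dt}\Ae x(t),\dot x(t)\rangle\ge0$ for almost every $t$.
\end{lemma}

\begin{proof}
Since $\Ae$ is Lipschitz, $\Ae x(\cdot)$ is a locally Lipschitz curve in a
Hilbert space, so it is differentiable almost everywhere. Divide
$\langle\Ae x(t+h)-\Ae x(t),x(t+h)-x(t)\rangle\ge0$ by $h^2$ and let $h\to0$.
\end{proof}

\section{Existence and uniqueness of solutions}\label{S3}

Our standing hypotheses are
\[
(H)\quad
\begin{cases}
\A:\HH\to2^{\HH}\text{ is maximally $\rho$-comonotone and }\zer\A\ne\emptyset;\\
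\rho\in\mathbb R,\quad\eta>\max\{-\rho,0\},\quad\gamma>0,\quad\delta>0;\\
\epsilon:[t_0,+\infty)\to(0,+\infty)\text{ is of class $\mathcal C^1$ and }
\lim_{t\to+\infty}\epsilon(t)=0.
\end{cases}
\]
By Proposition \ref{yosida}, $\zer\A$ has a unique element $x^*$ of minimum
norm. As in \cite{THF}, a \emph{strong global solution} of \eqref{DS} is a
function $x:[t_0,+\infty)\to\HH$ such that $x$ and $\dot x$ are locally
absolutely continuous and \eqref{DS} holds almost everywhere. Such solutions
are obtained from the first order reformulation in \cite[Section 3]{THF}, which
we use in a rescaled form. The convergence proof does not depend on it.

\begin{theorem}
Assume $(H)$. Each choice of $x(t_0),\dot x(t_0)\in\HH$ determines exactly one
strong global solution of \eqref{DS}.
\end{theorem}

\begin{proof}
Put $g(t,x)=\Ae x+\epsilon(t)x$. The substitution
$y=\gamma\sqrt\epsilon\,\dot x+g(t,x)$ turns \eqref{DS} into
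\[
\dot x=\frac{y-g(t,x)}{\gamma\sqrt\epsilon},\qquad
\dot y=\Big(\frac{\dot\epsilon}{2\epsilon}-\delta\sqrt\epsilon\Big)\big(y-g(t,x)\big)
-\gamma\sqrt\epsilon\,g(t,x).
\]
The right-hand side is continuous, and it is globally Lipschitz in $(x,y)$,
uniformly for $t$ in compact intervals. The Cauchy--Lipschitz theorem gives a
unique global $\mathcal C^1$ solution $(x,y)$ for given initial data. By the
first equation $\dot x$ is locally Lipschitz, so the substitution can be
reversed.
\end{proof}

\section{Convergence analysis}\label{S4}

In this section $x$ is a strong global solution of \eqref{DS}, and we usually
omit the argument $t$. A prime denotes differentiation with respect to the time
$\tau(t)=\frac1\gamma\int_{t_0}^t\sqrt{\epsilon(s)}\,ds$, that is,
$f'=\gamma\dot f/\sqrt\epsilon$. Set
\[
v=x',\qquad r=x+\frac{\Ae x}{\epsilon},\qquad
\theta=\frac{\epsilon'}{\epsilon}=\frac{\gamma\dot\epsilon}{\epsilon^{3/2}},
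\]
and define the locally absolutely continuous energy
\[
E=\frac12\|v+r\|^2+\frac a2\|v\|^2,
\qquad a=\frac\delta\gamma-1+\frac{2}{\gamma^2}.
\]
Condition \eqref{new} says precisely that $a>\gamma^{-2}$ and $\theta\to0$.
Under this condition, $E$ lies between two positive constant multiples of
$\|v\|^2+\|r\|^2$.

\begin{theorem}\label{static}
Assume $(H)$. For every $t\ge t_0$,
\begin{equation}\label{pyth}
\|x-x^*\|^2+\|r-x\|^2\le\|r-x^*\|^2.
\end{equation}
If $r(t)\to0$ as $t\to+\infty$, then $x(t)\to x^*$ strongly.
\end{theorem}

\begin{proof}
Since $r-x=\Ae x/\epsilon$ and $\Ae x^*=0$, monotonicity gives
$\langle r-x,x-x^*\rangle\ge0$, which is \eqref{pyth}.

Suppose that $r\to0$. Then $x$ is bounded by \eqref{pyth}, and so
$\Ae x=\epsilon(r-x)\to0$. Every sequence $t_n\to+\infty$ has a subsequence
along which $x(t_n)$ converges weakly to some $\bar x$. Passing to the limit in
\eqref{coco} for the pair $x(t_n),\bar x$ gives $\Ae\bar x=0$, hence
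$\|\bar x\|\ge\|x^*\|$. Along this subsequence, \eqref{pyth} and the weak lower
semicontinuity of the norm yield
\[
\limsup_{n\to\infty}\|x(t_n)-x^*\|^2\le\|x^*\|^2-\|\bar x\|^2\le0.
\]
As the original sequence was arbitrary, $x(t)\to x^*$.
\end{proof}

\begin{theorem}\label{decay}
Assume $(H)$ and \eqref{new}. There are constants $\kappa,K>0$, depending only
on $\gamma$ and $\delta$, such that for almost every sufficiently large $t$,
\begin{equation}\label{key}
E'\le-\kappa\big(E-K\|x^*\|^2\theta^2\big).
\end{equation}
\end{theorem}

\begin{proof}
We have $\ddot x=\gamma^{-2}\epsilon\,(v'+\frac\theta2v)$ and
$(\epsilon r)'=\epsilon(r'+\theta r)$. Multiplied by $\gamma^2/\epsilon$, the
system \eqref{DS} therefore reads
\begin{equation}\label{lin}
(v+r)'=-\gamma(\delta v+\gamma r)-\theta\big(\tfrac12v+r\big).
\end{equation}
Since $\Ae x=\epsilon(r-x)$, Lemma \ref{curve} reads
\begin{equation}\label{mon}
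\langle r',v\rangle\ge\|v\|^2-\theta\langle r-x,v\rangle.
\end{equation}
Writing $v'=(v+r)'-r'$ and inserting \eqref{lin} and \eqref{mon}, we get
\[
E'=\big\langle(v+r)',(1+a)v+r\big\rangle-a\langle r',v\rangle\le-Q+\theta R,
\]
where, because $\gamma(1+a)=\delta+2/\gamma$,
\begin{align*}
Q&=\big\langle\delta v+\gamma r,\,(\delta+\tfrac2\gamma)v+\gamma r\big\rangle+a\|v\|^2
  =\big\|(\delta+\tfrac1\gamma)v+\gamma r\big\|^2+(a-\gamma^{-2})\|v\|^2,\\
R&=a\langle r-x,v\rangle-\big\langle\tfrac12v+r,\,(1+a)v+r\big\rangle.
\end{align*}
As $a>\gamma^{-2}$, the form $Q$, like $E$, lies between two positive multiples
of $\|v\|^2+\|r\|^2$. Also, $\|r-x\|\le\|r\|+\|x^*\|$ by \eqref{pyth}. Hence
there are $\kappa,C>0$, depending only on $\gamma$ and $\delta$, with
\[
Q\ge3\kappa E,\qquad|R|\le C\big(E+\|x^*\|\sqrt E\big).
\]
Once $t$ is so large that $C|\theta|\le\kappa$, we conclude that
\[
E'\le-2\kappa E+C|\theta|\,\|x^*\|\sqrt E
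\le-\kappa E+\frac{C^2}{4\kappa}\|x^*\|^2\theta^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Assume $(H)$, and suppose that
\[
\delta>\gamma-\frac1\gamma\qquad\text{and}\qquad
\lim_{t\to+\infty}\epsilon^{-3/2}(t)\dot\epsilon(t)=0.
\]
Then every strong global solution of \eqref{DS} converges strongly to the
minimum norm zero $x^*$ of $\A$.
\end{theorem}

\begin{proof}
The derivative of $\epsilon^{-1/2}$ tends to zero, so $\epsilon^{-1/2}(t)=O(t)$
and $\tau(t)\to+\infty$. Fix $m>0$. Since $\theta\to0$, \eqref{key} gives
$E'\le-\kappa(E-m)$ for almost every large $t$. Thus $e^{\kappa\tau}(E-m)$ is
eventually nonincreasing, and $\limsup_{t\to+\infty}E(t)\le m$. As $m$ is
arbitrary, $E\to0$. Hence $r\to0$, and Theorem \ref{static} applies.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 4.3]{THF} in full. Indeed,
$\max\{-2\rho,0\}\ge\max\{-\rho,0\}$ and a twice differentiable function is of
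class $\mathcal C^1$, so the hypotheses of that theorem imply $(H)$. Moreover,
\eqref{old} gives $\delta>\gamma$ and
\[
\epsilon^{-3/2}\dot\epsilon
=\epsilon^{1/2+1/\gamma^2}\cdot\epsilon^{-2-1/\gamma^2}\dot\epsilon\to0.
\]
\end{remark}

\section{Particular cases}\label{S5}

We now take $\epsilon(t)=t^{-q}$ and $t_0>0$. The rates in \cite{THF} are
expressed through the unique zero $x_{\epsilon(t)}$ of the Lipschitz continuous
and strongly monotone operator $\Ae+\epsilon(t)Id$. We state ours in the same
terms.

\begin{theorem}\label{rates}
Assume $(H)$ with $\epsilon(t)=t^{-q}$, $0<q<2$, and let
$\delta>\gamma-1/\gamma$. Then every strong global solution of \eqref{DS}
converges strongly to $x^*$, and as $t\to+\infty$,
\[
\|x(t)-x_{\epsilon(t)}\|^2=O(t^{q-2}),\quad
\|\dot x(t)\|^2=O(t^{-2}),\quad
\|\Ae x(t)+\epsilon(t)x_{\epsilon(t)}\|^2=O(t^{-q-2}).
\]
\end{theorem}

\begin{proof}
Here $\theta=-\gamma q\,t^{q/2-1}\to0$, so Theorems \ref{decay} and \ref{main}
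apply. In addition, $(\theta^2)'/\theta^2=\gamma(q-2)t^{q/2-1}\to0$. By
\eqref{key}, the function $F=E/\theta^2$ therefore satisfies
\[
F'\le-\frac\kappa2\big(F-2K\|x^*\|^2\big)
\]
for almost every large $t$. Thus $F$ is bounded, which means that
$\|v\|^2+\|r\|^2=O(t^{q-2})$. The velocity estimate follows from
$\|\dot x\|^2=\epsilon\|v\|^2/\gamma^2$. For the other two, use
$\Ae x_\epsilon=-\epsilon x_\epsilon$ to write
$r=(x-x_\epsilon)+\epsilon^{-1}(\Ae x-\Ae x_\epsilon)$. The two summands have a
nonnegative inner product, so
\[
\|x-x_\epsilon\|^2+\epsilon^{-2}\|\Ae x+\epsilon x_\epsilon\|^2
\le\|r\|^2=O(t^{q-2}).\qedhere
\]
\end{proof}

\begin{remark}
In \cite[Theorem 5.1]{THF}, where $0<q<1$, the first of these three quantities
is bounded by $O(t^{q/2-1})$ or $O(t^{2q-2})$, and the other two by
$O(t^{q-2})$ or $O(t^{-q/2-1})$, depending on the position of $q$ relative to
$2/3$. Each exponent in Theorem \ref{rates} is strictly smaller than both of
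the corresponding exponents there.
\end{remark}

\section{An illustrative example}\label{S6}

The limit in \eqref{new} cannot be replaced by boundedness of
$\epsilon^{-3/2}\dot\epsilon$, and the convergence assertion of Theorem
\ref{rates} does not extend to $q=2$.

\begin{example}
Let $\A$ satisfy $(H)$ and have a zero $z\ne x^*$; for instance, take
$\HH=\mathbb R$, $\A=0$ and $z=1$. Choose $\gamma=2$, $\epsilon(t)=t^{-2}$ and
any $\delta>3/2$. Then $\delta>\gamma-1/\gamma$ and
$\epsilon^{-3/2}\dot\epsilon\equiv-2$. For the constant curve $x(t)\equiv z$,
the left-hand side of \eqref{DS} equals
\[
\frac t2\,\frac{d}{dt}\big(t^{-2}z\big)+t^{-2}z=0.
\]
So this curve is a solution that does not converge to $x^*$.
\end{example}

\end{document}
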